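# A Short Proof of Exact Recovery for Robust Low-Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Mu, Goldfarb and Wright gave conditions under which a strongly convex sum-of-nuclear-norms program recovers a tensor from a random subset of its entries, a constant fraction of them corrupted. We give a short proof of their theorem that constructs no dual certificate. Recovery follows from one inequality between entrywise $\ell_1$ norms, obtained by symmetrization and contraction. The argument also saves a logarithmic factor and allows the signs of the errors to be chosen after the sample is seen. The printed statement of the theorem needs two corrections of normalization, both of which already occur inside its original proof. We show by example that both are necessary.

**Keywords:** robust low-rank tensor completion, sum of nuclear norms, null space property, contraction principle.

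**Mathematics Subject Classification:** 15A69, 90C25, 60B20

## 1 Introduction

Images, videos and other multi-way data are often modeled by tensors whose unfoldings have low rank. In practice some entries of such a tensor are missing, and some of the recorded ones are wrong. Robust Low-Rank Tensor Completion (RLRTC) is the problem of recovering the tensor in spite of both defects. A common approach minimizes the *sum of nuclear norms* (SNN) of the unfoldings [18] plus the $\ell_1$ norm of the errors. Huang, Mu, Goldfarb and Wright [15, Theorem 2.2] gave an exact recovery guarantee for this approach. It requires only one mode to have low rank, and it permits a small quadratic term in the objective.

Their proof follows Li's treatment of the matrix case [17]. It first replaces the error signs by random ones and reduces optimality to the existence of an approximate dual certificate. It then splits the clean observations into logarithmically many batches of unequal sizes and builds the certificate by the golfing scheme. Finally it verifies four estimates, using three concentration theorems for the sampling operator imported from [3, 4].

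In this paper we compare objective values directly. This has three consequences.

1. The proof is much shorter. It uses no certificate, sample splitting, iteration, sign derandomization or near-isometry on the tangent space. Its probabilistic content is two norm bounds for a single matrix with independent entries, and we prove both.

2. The conclusion is stronger. For a $K$-way tensor, the factor $K^2\log^2N$ in the sampling rate becomes $K^2+\log N$, where $N$ is the longer side of the low-rank unfolding. Moreover, one event of high probability covers all errors with the given support.

3. The weights in the objective are left free. This shows how they must be normalized, a point on which the statement and the proof in [15] disagree.

### 1.1 Preliminary: Proofs for Low-rank Matrix Recovery

We briefly describe the earlier arguments and the ideas that we borrow.

- **[Dual certificates]** Certificates for matrix completion go back to Candès and Recht [4]. The golfing scheme is due to Gross [13]; see also [19]. It was adapted to corrupted data in [3, 7, 17], in each case with a reduction to random signs. A different analysis, through a nonconvex iteration, assumes random signs [6]. Recently Hariri [14] and Yan et al. [22] reached the optimal single logarithm for uncorrupted matrix completion, using certificates that are polynomials of logarithmic degree in the sample.

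- **[Sampling the $\ell_1$ norm on a subspace]** Random sampling of coordinates approximately preserves the $\ell_1$ norm on a well-spread subspace. Talagrand [21] proved this by contraction, and Cohen and Peng [9, Section 8] gave an elementary version. One removes the absolute values, projects the random signs onto the subspace, and applies $\ell_1$–$\ell_\infty$ duality. This is the closest antecedent of our argument. Gong, Lai and Ma [12] bounded the corresponding process on the tangent space by generic chaining, in order to study local optimality in nonconvex robust PCA.

- **[Rademacher complexity of the nuclear norm]** Symmetrization, contraction and spectral–nuclear duality are standard tools for approximate matrix recovery [20, 11, 10].

We apply the last two arguments together, one to the tangent component of a perturbation and one to its normal component. The result is a null space property of the kind familiar from compressed sensing [8], and it gives exact recovery. We have not found this combination in earlier work.

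### 1.2 Notation and Tensor Basics

Let $K\ge2$. The mode-$i$ unfolding of $\mathcal X\in\mathbb R^{n_1\times\cdots\times n_K}$ is the $n_i\times\prod_{j\ne i}n_j$ matrix $\mathcal X_{(i)}$. Its longer and shorter sides are $n_i^{(1)}$ and $n_i^{(2)}$, and $\mathcal A_i^*$ folds such a matrix back into a tensor. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero, and $\mathbf 1_\Omega$ is the indicator of $\Omega$.

**Norms:** The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$, $\|\cdot\|_F$, the inner product, the absolute value $|\cdot|$ and the product $\circ$ are entrywise. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. For a random variable, $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. Logarithms are natural, and $C,C_0,C_1$ denote absolute constants.

**The low-rank mode:** The target is a fixed tensor $\mathcal X_0\neq0$. Its $i$th unfolding has rank $r_i$ and compact singular value decomposition $U_i\Sigma_iV_i^\top$. We fix a mode $k$ and write
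$$r=r_k,\qquad n=n_k^{(2)},\qquad N=n_k^{(1)}\ge2 .$$
Tensors are identified with their mode-$k$ unfoldings. The letters $a,b$ range over the $nN$ positions, and $e_a$ is the matrix unit at position $a$. The orthogonal projections onto the tangent space $T$ and its complement are given by
$$\mathcal P_{T^\perp}Z=(I-U_kU_k^\top)Z(I-V_kV_k^\top),\qquad \mathcal P_TZ=Z-\mathcal P_{T^\perp}Z .$$

### 1.3 Organization of the Paper

Section 2 states the main theorem and derives the theorem of [15] from it. Section 3 contains the proof. Section 4 discusses its scope.

## 2 Robust Low-Rank Tensor Completion

The observed set $\Omega$ is uniformly distributed among the sets of $m=\rho nN$ positions. Each observed position is corrupted independently with probability $\gamma$. Let $\Lambda$ be the corrupted set and $\Gamma=\Omega\setminus\Lambda$ the clean set. The data are $\mathcal B=\mathcal P_\Omega\mathcal X_0+\mathcal E_0$, where $\mathcal E_0$ is supported on $\Lambda$. For weights $\lambda_i\ge0$ and $\tau\ge0$, the model of [15] is
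$$
\begin{aligned}
\min_{\mathcal X,\mathcal E}\quad &f(\mathcal X,\mathcal E):=\sum_{i=1}^K\lambda_i\|\mathcal X_{(i)}\|_*+\|\mathcal E\|_1+\frac\tau2\|\mathcal X\|_F^2+\frac\tau2\|\mathcal E\|_F^2\\
\text{s.t.}\quad&\mathcal P_\Omega[\mathcal X+\mathcal E]=\mathcal B .
\end{aligned}\tag{2.1}
$$

### 2.1 Tensor Incoherence Conditions

**Definition 2.1.** Mode $k$ is *$\mu$-incoherent* if
$$\max_j\|U_k^\top e_j\|_2^2\le\frac{\mu r}{n_k},\qquad \max_j\|V_k^\top e_j\|_2^2\le\frac{\mu r}{\prod_{i\ne k}n_i}.$$

Summing over $j$ shows that $\mu\ge1$. For a position $a=(i,j)$ we have $\|\mathcal P_{T^\perp}e_a\|_F^2=(1-\|U_k^\top e_i\|_2^2)(1-\|V_k^\top e_j\|_2^2)$. Hence
$$\|\mathcal P_Te_a\|_F^2\le\nu:=\frac{2\mu r}{n}.\tag{2.2}$$

As in [15], the other modes enter only through the tensors
$$\mathcal T_\lambda:=\sum_{i=1}^K\lambda_i\,\mathcal A_i^*[U_iV_i^\top],\qquad \mathcal T:=\sum_{i=1}^K\sqrt{n_i^{(1)}}\,\mathcal A_i^*[U_iV_i^\top].$$
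The *mutual incoherence* condition is a bound on $\|\mathcal T\|_\infty$. Both this bound and the weights appear in two forms in [15].

- **[Printed normalization]** Definition 2.1 and Theorem 2.2 of [15] have
$$\lambda_i=\sqrt{n_i^{(1)}},\qquad \|\mathcal T\|_\infty\le K\mu\sqrt{r/n}.\tag{2.3}$$

- **[Corrected normalization]** Lemma 3.3 of [15] takes $\lambda_k=\sqrt{\rho n_k^{(1)}}$, and the estimate preceding (3.18) there has $\mu$ under the square root. Applying the same rule for the weight of every mode gives
$$\lambda_i=\sqrt{\rho\, n_i^{(1)}},\qquad \|\mathcal T\|_\infty\le K\sqrt{\mu r/n}.\tag{2.4}$$

Example 2.4 shows that the theorem is false if either correction is omitted. A separate bound on $\|U_kV_k^\top\|_\infty$ is also assumed in [15]; we do not need it.

### 2.2 Main Result

We state the result for general weights, so that it applies to both normalizations.

**Theorem 2.2.** *There is an absolute constant $\varepsilon\in(0,1/36]$ with the following property. Suppose that mode $k$ is $\mu$-incoherent and that*
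$$\rho\ge\frac{26}{\varepsilon^2}\cdot\frac{\mu r\log N}{n},\qquad\gamma\le\varepsilon,\tag{2.5}$$
$$\lambda_k\ge\sqrt{\rho N},\qquad\|\mathcal T_\lambda\|_\infty\le\varepsilon\rho .\tag{2.6}$$
*Then, with probability at least $1-N^{-6}$, the pair $(\mathcal X_0,\mathcal E_0)$ is the unique solution of (2.1) for every $\mathcal E_0$ supported on $\Lambda$ and every $\tau\ge0$ satisfying*
$$\tau\,(1+4/\rho)\,\|\mathcal B\|_1\le\varepsilon\rho .\tag{2.7}$$

Under (2.4), conditions (2.5)–(2.6) hold once $\gamma\le\varepsilon$ and
$$\rho\ge C\,\frac{\mu r\,(K^2+\log N)}{n}.\tag{2.8}$$
The theorem of Huang et al. is the following special case.

**Corollary 2.3** ([15, Theorem 2.2], corrected). *Let $C_r=\varepsilon^2/26$ and $C_\gamma=\varepsilon$. Suppose that mode $k$ is $\mu$-incoherent, that (2.4) holds, and that*
$$r\le\frac{C_r\,\rho\, n}{K^2\mu\log^2N},\qquad\gamma\le C_\gamma,\qquad 0\le\tau\le\frac1{2nN\big(1+\frac4{\rho(1-2C_\gamma)}\big)\|\mathcal B\|_F}.\tag{2.9}$$
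*Then $(\mathcal X_0,\mathcal E_0)$ is the unique solution of (2.1) with probability at least $1-N^{-6}$. The same holds with the printed normalization (2.3) in place of (2.4), provided that $\mu\le\rho\log^2N$.*

*Proof.* Since $K^2\log N\ge1$, (2.9) implies (2.5). In both normalizations $\lambda_k\ge\sqrt{\rho N}$. The rank condition says that $K\sqrt{\mu r/n}\le\sqrt{C_r\rho}/\log N$. Thus $\|\mathcal T_\lambda\|_\infty$ is at most $\sqrt{C_r}\,\rho/\log N$ under (2.4), and at most $\sqrt{C_r\mu\rho}/\log N\le\sqrt{C_r}\,\rho$ in the second case. Either bound gives (2.6). Finally, $\|\mathcal B\|_1\le\sqrt m\,\|\mathcal B\|_F$, and $m\ge\varepsilon^{-2}$ by (2.5). Therefore
$$\tau(1+4/\rho)\|\mathcal B\|_1\le\frac{\sqrt m}{2nN}=\frac{\rho}{2\sqrt m}\le\varepsilon\rho.\qquad\square$$

Taking $\tau=0$ and $\rho=1$ gives the guarantee for tensor robust PCA. Taking $\tau=\gamma=0$ and restricting (2.1) to $\mathcal E=0$ gives the one for tensor completion. The next example explains the corrections and plays no part in the proof.

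**Example 2.4.** Let every side have length $n=\mu r\ell$, where $\mu,\ell$ are integers and $r$ is a power of two. Replace each entry of an $r\times r$ Hadamard matrix by a constant $\ell\times\ell$ block, and pad with zeros to obtain an $n\times n$ matrix $M$. Set $(\mathcal X_0)_{i_1\cdots i_K}=M_{i_1i_2}$.

Mode $1$ is $\mu$-incoherent. The unfoldings have ranks $r,r,1,\dots,1$, and each has equal nonzero singular values. Since $\|\mathcal X_0\|_F=n^{K/2}/\mu$, it follows that
$$\mathcal T=t\,\mathcal X_0,\qquad t=(2\sqrt r+K-2)\frac{\mu}{\sqrt n},\qquad 2\sqrt{\mu/\ell}\le t\le K\mu\sqrt{r/n}.$$
So the incoherence bound in (2.3) holds. Take the weights in (2.3) and $\gamma=0$. The pair $(0,\mathcal B)$ is feasible, and for every $\tau\ge0$,
$$f(\mathcal X_0,0)-f(0,\mathcal B)\ge\langle\mathcal T,\mathcal X_0\rangle-\|\mathcal B\|_1=t\|\mathcal X_0\|_1-\|\mathcal B\|_1 .$$
We have $\mathbb E\|\mathcal B\|_1=\rho\|\mathcal X_0\|_1$. By Markov's inequality, recovery fails with probability at least $1/2$ if $t\ge2\rho$. Hence, for any proposed constant $C_r$, the rank condition in (2.9) holds but the conclusion fails whenever $n$ is large and
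$$\frac{K^2\log^2N}{C_r\,\rho}\le\ell\le\frac{\mu}{\rho^2}.$$
This interval is nonempty as soon as $\mu\ge(K^2/C_r)\,\rho\log^2N$, which accounts for the proviso in Corollary 2.3. For large square $n$, two admissible choices are the following.

- $r=\mu=1$, $\ell=n$, $\rho=n^{-1/2}$. The incoherence bounds in (2.3) and (2.4) coincide, so the weights must be corrected.
- $r=\rho=1$, $\mu=\ell=\sqrt n$. The weights coincide, so the incoherence bound must be corrected.

## 3 Architecture of the Proof

The proof rests on one inequality: with high probability, for all tensors $\Delta$,
$$\boxed{\;3\varepsilon\rho\|\Delta\|_1+\|\mathcal P_\Lambda\Delta\|_1\le6\varepsilon\|\mathcal P_\Gamma\Delta\|_1+\sqrt{\rho N}\,\|\mathcal P_{T^\perp}\Delta\|_*\;}\tag{3.1}$$
It is an instance of Lemma 3.2, and Lemma 3.3 shows that it implies recovery. Throughout this section $p:=2\lceil5\log N\rceil$. Thus $p$ is even, $e^p\ge N^{10}$, and $8\le p\le13\log N$.

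### 3.1 Sampling Schemes and Model Randomness

In the *Bernoulli model*, each position independently lies in $\Lambda$ with probability $\gamma\rho$, lies in $\Gamma$ with probability $(1-\gamma)\rho$, and is otherwise unobserved. Conditioning on $|\Omega|=m$ gives exactly the model of Section 2. The binomial variable $|\Omega|$ takes at most $nN+1$ values, and its integer mean $m$ is a most likely one. Hence an event of probability at most $e^{-p}$ in the Bernoulli model has probability at most
$$(nN+1)e^{-p}\le N^{-6}\tag{3.2}$$
in the model of Section 2.

### 3.2 Supporting Lemmas

We use three classical facts.

- **[Bernstein's inequality]** If the $Y_b$ are independent and centered, $|Y_b|\le M$ and $\sum_b\mathbb EY_b^2\le\sigma^2$, then $\|\sum_bY_b\|_{L^p}\le C(\sigma\sqrt p+Mp)$. This is the moment form of the scalar inequality [2, Chapter 2].

- **[Gaussian matrices]** If $G$ is a symmetric $s\times s$ matrix with independent standard Gaussian entries on and above the diagonal, then $(\mathbb E\|G\|^p)^{1/p}\le2\sqrt s+2\sqrt p$ for even $p\geq4$; see [1, Lemma 2.2].

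- **[Contraction principle]** Let the $\xi_a$ be independent uniform signs, let each $\phi_a:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\phi_a(0)=0$, and let $A$ be a bounded set of vectors. Then [16, Theorem 4.12]
$$\Big\|\sup_{x\in A}\big|\textstyle\sum_a\xi_a\phi_a(x_a)\big|\Big\|_{L^p}\le2\,\Big\|\displaystyle\sup_{x\in A}\big|\textstyle\sum_a\xi_ax_a\big|\Big\|_{L^p}.$$

The second estimate in the next lemma is the known bound for the norm of a sparse random matrix. The proof in [15] also invokes such a bound, for the matrix of error signs. For completeness we include the comparison argument of Bandeira and van Handel [1].

**Lemma 3.1.** *Let $R$ be a matrix of the size of $(\mathcal X_0)_{(k)}$ with independent, symmetrically distributed entries. Suppose that $|R_a|\le1$ and $\mathbb ER_a^2\le v$, where $\nu p\le v\le1$. Then*
$$\big(\mathbb E\|\mathcal P_TR\|_\infty^p\big)^{1/p}\le C_1\sqrt{v\nu p},\qquad\big(\mathbb E\|R\|^p\big)^{1/p}\le C_1\sqrt{vN}.$$

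*Proof.* We have $(\mathcal P_TR)_a=\sum_b\langle\mathcal P_Te_a,\mathcal P_Te_b\rangle R_b$. By (2.2), the coefficients are at most $\nu$ in absolute value, and their squares sum to $\|\mathcal P_Te_a\|_F^2\le\nu$. Bernstein's inequality gives
$$\|(\mathcal P_TR)_a\|_{L^p}\le C(\sqrt{v\nu p}+\nu p)\le2C\sqrt{v\nu p}.$$
Taking the maximum over $a$ costs a factor of at most $(nN)^{1/p}\le e$. This proves the first bound.

For the second, let $S=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}$, which has order $d=n+N$. Expand $\mathbb E\operatorname{tr}S^p$ over closed walks of length $p$. Only *even* walks, which use each edge an even number of times, contribute. An even walk on $j$ vertices has between $j-1$ and $p/2$ distinct edges, so it contributes at most $v^{j-1}$. Group the walks into classes that agree up to relabeling of the vertices. A class of even walks on $j$ vertices contributes at most $d(dv)^{j-1}$.

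Now expand $\mathbb E\operatorname{tr}G^p$ for the Gaussian matrix of order $s=\lceil dv\rceil+p$. Each even walk contributes at least $1$, and the other walks contribute $0$. The same class therefore contributes at least $s(s-1)\cdots(s-j+1)\ge s(dv)^{j-1}$. Consequently
$$\mathbb E\|R\|^p\le\mathbb E\operatorname{tr}S^p\le\frac ds\,\mathbb E\operatorname{tr}G^p\le d\,\mathbb E\|G\|^p\le(4e\sqrt s)^p .$$
Since $\nu\ge2/N$, we have $p\le v/\nu\le vN/2$. Thus $s\le2vN+2p\le3vN$. $\square$

The next lemma is the main step.

**Lemma 3.2.** *Let $H$ be a matrix of the same size with independent entries. Suppose that $|H_a|\le1$ and $\mathbb EH_a^2\le v$, where $\nu p\le v\le1$. With probability at least $1-e^{-p}$, every $\Delta$ satisfies*
$$\big|\langle H-\mathbb EH,|\Delta|\rangle\big|\le C_0\sqrt v\,\Big(\sqrt{\nu p}\,\|\Delta\|_1+\sqrt N\,\|\mathcal P_{T^\perp}\Delta\|_*\Big).\tag{3.3}$$

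*Proof.* The expression in parentheses is a norm of $\Delta$, and it is not random. Let $D$ be its unit ball, and define the seminorm $\Phi(Z)=\sup_{\Delta\in D}|\langle Z,|\Delta|\rangle|$. We must show that $\Phi(H-\mathbb EH)\le C_0\sqrt v$.

Let $H'$ be an independent copy of $H$, let $\xi$ be an independent matrix of uniform signs, and put $R=\xi\circ H$. The matrices $H-H'$ and $\xi\circ(H-H')$ have the same law. By Jensen's inequality and the triangle inequality,
$$\|\Phi(H-\mathbb EH)\|_{L^p}\le\|\Phi(H-H')\|_{L^p}\le2\|\Phi(R)\|_{L^p}.$$
Conditionally on $H$, apply the contraction principle with $x_a=H_a\Delta_a$ and $\phi_a(x)=\operatorname{sgn}(H_a)|x|$. This removes the absolute value from $\Delta$:
$$\|\Phi(R)\|_{L^p}\le2\,\Big\|\sup_{\Delta\in D}|\langle R,\Delta\rangle|\Big\|_{L^p}.$$
The pairing is now linear in $\Delta$, so we can split it along $T$ and $T^\perp$. For $\Delta\in D$,
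$$
\begin{aligned}
|\langle R,\Delta\rangle|&=|\langle\mathcal P_TR,\Delta\rangle+\langle R,\mathcal P_{T^\perp}\Delta\rangle|\\
&\le\|\mathcal P_TR\|_\infty\|\Delta\|_1+\|R\|\,\|\mathcal P_{T^\perp}\Delta\|_*
\le\frac{\|\mathcal P_TR\|_\infty}{\sqrt{\nu p}}+\frac{\|R\|}{\sqrt N}.
\end{aligned}
$$
Lemma 3.1 now gives $\|\Phi(H-\mathbb EH)\|_{L^p}\le8C_1\sqrt v$. Markov's inequality for the $p$th power yields (3.3) with $C_0=8eC_1$. $\square$

### 3.3 Optimality without Dual Certificates

**Lemma 3.3.** *Let $0<\varepsilon\le1/6$. Suppose that (3.1) holds for all $\Delta$, that $\mathcal E_0$ is supported on $\Lambda$, and that (2.6)–(2.7) hold. Then $(\mathcal X_0,\mathcal E_0)$ is the unique solution of (2.1).*

*Proof.* We first control the quadratic terms. Since $\mathcal P_{T^\perp}\mathcal X_0=0$ and $\mathcal P_\Gamma\mathcal X_0=\mathcal P_\Gamma\mathcal B$, inequality (3.1) with $\Delta=\mathcal X_0$ gives $\|\mathcal X_0\|_1\le(2/\rho)\|\mathcal B\|_1$. As $\mathcal E_0=\mathcal B-\mathcal P_\Omega\mathcal X_0$, condition (2.7) yields
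$$\tau\|\mathcal X_0-\mathcal E_0\|_\infty\le\tau\big(2\|\mathcal X_0\|_1+\|\mathcal B\|_1\big)\le\varepsilon\rho.\tag{3.4}$$

Setting a nonzero entry of $\mathcal E$ outside $\Omega$ to zero preserves feasibility and strictly decreases $f$. It therefore suffices to consider the feasible pairs $(\mathcal X,\mathcal E)=(\mathcal X_0+\Delta,\ \mathcal E_0-\mathcal P_\Omega\Delta)$.

Let $W=PQ^\top$, where $P\Sigma Q^\top$ is the compact singular value decomposition of $\mathcal P_{T^\perp}\Delta$. The column and row spaces of $W$ are orthogonal to those of $U_kV_k^\top$, so $\|U_kV_k^\top+W\|\le1$. Following [15], we pair $\mathcal X_{(k)}$ with this matrix and every other $\mathcal X_{(i)}$ with $U_iV_i^\top$. Spectral–nuclear duality gives
$$\sum_i\lambda_i\|\mathcal X_{(i)}\|_*\ge\sum_i\lambda_i\|(\mathcal X_0)_{(i)}\|_*+\langle\mathcal T_\lambda,\Delta\rangle+\lambda_k\|\mathcal P_{T^\perp}\Delta\|_* .$$
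By the triangle inequality on $\Lambda$,
$$\|\mathcal E\|_1\ge\|\mathcal E_0\|_1+\|\mathcal P_\Gamma\Delta\|_1-\|\mathcal P_\Lambda\Delta\|_1 .$$
By convexity, the quadratic terms increase by at least $\tau\langle\mathcal X_0-\mathcal E_0,\Delta\rangle$. We add these three bounds, use (2.6) and (3.4), and then apply (3.1):
$$
\begin{aligned}
f(\mathcal X,\mathcal E)-f(\mathcal X_0,\mathcal E_0)&\ge\sqrt{\rho N}\,\|\mathcal P_{T^\perp}\Delta\|_*+\|\mathcal P_\Gamma\Delta\|_1-\|\mathcal P_\Lambda\Delta\|_1-2\varepsilon\rho\|\Delta\|_1\\
&\ge\varepsilon\rho\|\Delta\|_1 .
\end{aligned}
$$
The last quantity is positive unless $\Delta=0$. $\square$

**Proof of Theorem 2.2.** Put $\varepsilon=\min\{1/36,\ 1/(2C_0^2)\}$. In the Bernoulli model, the matrix
$$H=\mathbf 1_\Lambda-6\varepsilon\,\mathbf 1_\Gamma$$
has independent entries bounded by $1$ in absolute value. Since $\gamma\le\varepsilon\le1/36$,
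$$\mathbb EH_a=\rho\big(\gamma-6\varepsilon(1-\gamma)\big)\le-4\varepsilon\rho,\qquad\mathbb EH_a^2\le\rho(\varepsilon+36\varepsilon^2)\le v:=2\varepsilon\rho .$$
By (2.5), $\nu p\le26\mu r\log N/n\le\varepsilon^2\rho\le v$, so Lemma 3.2 applies. Moreover $C_0\sqrt v\le\sqrt\rho$ and $\sqrt{\nu p}\le\varepsilon\sqrt\rho$. Hence, with probability at least $1-e^{-p}$, every $\Delta$ satisfies
$$
\begin{aligned}
\|\mathcal P_\Lambda\Delta\|_1-6\varepsilon\|\mathcal P_\Gamma\Delta\|_1+4\varepsilon\rho\|\Delta\|_1&\le\langle H-\mathbb EH,|\Delta|\rangle\\
&\le\varepsilon\rho\|\Delta\|_1+\sqrt{\rho N}\,\|\mathcal P_{T^\perp}\Delta\|_* .
\end{aligned}
$$
This is (3.1). By (3.2), it holds with probability at least $1-N^{-6}$ in the model of Section 2. The event involves neither $\mathcal E_0$ nor $\tau$, so Lemma 3.3 completes the proof. $\square$

## 4 Discussions

A dual certificate must be supported on the sample and must also have a prescribed tangent component. Golfing reconciles these two demands by repeated correction with fresh samples. In (3.1) there is nothing to reconcile. The sample supplies, on average, a multiple of the full norm $\|\Delta\|_1$, and that term absorbs $\mathcal T_\lambda$, the quadratic perturbation and the tangent part of the sampling noise. In particular, the fact that $\mathcal T$ lies in the tangent space [15, Lemma 3.1] is not needed.

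For square matrices in the sparse sampling regime, the rate (2.8) has the order $\mu r\log N/n$ of the lower bound for completion under Definition 2.1 [5, 14]. Our argument does use an entrywise bound on $\mathcal T_\lambda$. It therefore does not reproduce the results of [14, 22], which need no such bound for uncorrupted matrices. For the program (2.1), however, Example 2.4 shows that the condition $\|\mathcal T_\lambda\|_\infty\le\varepsilon\rho$ cannot be relaxed to $\|\mathcal T_\lambda\|_\infty\le2\rho$.

Finally, like the proof in [15], ours gains from the nuclear norm of only one unfolding. It leaves open the question raised there of why the SNN model can outperform a single unfolding when all modes have low rank.
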